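\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Cutting a Cake for Restricted Groups: \\ An Undecidable Question}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Segal-Halevi and Suksompong proved that a cake can be divided without envy into contiguous pieces for groups of prescribed sizes, provided that the players may be grouped in any way.
We ask for which lists of permitted groupings this guarantee survives, and show that no algorithm can tell.
For hungry players with closed preference sets, the question is undecidable for three groups whose common capacity leaves two spare seats, while it has an explicit answer with at most one spare seat.
For additive valuations, it is decidable for three groups but undecidable for four, even if every group size is within $13$ of a quarter of the number of players.
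\end{abstract}

\section{Introduction.}

A sailing club owns a boat with ten seats, and 28 members have signed up for Saturday.
The skipper must split the day into three outings and the members into three crews, so that nobody would rather be on a different outing.
A theorem of Segal-Halevi and Suksompong~\cite{SS21} assures her that this can be done.
However, she cannot accept every way of forming the crews: each crew needs a navigator, certain members do not get along, and so on.
She therefore writes down all the line-ups that she is willing to accept.
Before asking the members when they like to sail, can she find out whether her list is sure to allow an envy-free schedule?

In this note, we show that no algorithm answers this question for boats of every size, even when the three outings have just two seats to spare, as they do here.
With one seat to spare, there is a simple test.
If the members are known to value their time additively, the question becomes decidable for three outings, but it is undecidable for four.

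\section{Cake Cutting for Groups.}

The cake is the interval $[0,1]$, and there are $n$ players.
A \emph{partition} cuts the cake into $m$ contiguous pieces, possibly empty, numbered from left to right.
We identify it with its vector of lengths, a point of the standard simplex $\Delta\subset\mathbb{R}^m$.
In each partition, each player \emph{prefers} one or more pieces, and her choice may depend on the whole partition.
As usual, we make two assumptions throughout.
\begin{enumerate}
\item \emph{Hungry players.} A preferred piece has positive length.
\item \emph{Closed preference sets.} The set $C_{ij}$ of partitions in which player $i$ prefers piece $j$ is closed.
\end{enumerate}
Both hold for \emph{additive valuations}, where each player has a nonatomic probability measure on the cake and prefers the pieces of largest measure.

A \emph{grouping} $\sigma$ places each player $i$ in a group $\sigma(i)\in\{1,\dots,m\}$.
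It is \emph{envy-free} at a partition if each player $i$ prefers piece $\sigma(i)$.
The following result extends the classical theorem for individuals~\cite{Stromquist,Su,Woodall}.

\begin{theorem}[\cite{SS21}]
\label{thm:groups}
Let $k_1,\dots,k_m$ be positive integers with sum $n$.
For any $n$ hungry players with closed preference sets, some grouping with group sizes $k_1,\dots,k_m$ is envy-free at some partition.
\end{theorem}

Theorem~\ref{thm:groups} fails if the grouping is fixed beforehand~\cite{SS21}.
It has since been adapted to chores~\cite{SS23} and to layered cakes~\cite{IM}.
Other strengthenings of the classical theorem let a player keep her preferences secret~\cite{Asada,Woodall}, or require the players who are served to form a basis of a matroid~\cite{McGinnis}.

The known hardness results concern a given profile of preferences.
For additive valuations, it is NP-hard to decide whether there is an envy-free division with the players in a prescribed order~\cite{GHS}, and PPAD-complete to find an unconstrained approximate one~\cite{KRS}, even for thirteen players with succinctly described valuations~\cite{MS}.
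These problems can all be solved by exhaustive search.
Our question is about the validity of an existence theorem over all profiles, and to our knowledge its decidability has not been studied.

\section{Our Results.}

A \emph{list} is a set of groupings, for given $n$ and $m$.
A \emph{counterexample} to a list is a profile of preferences for which no listed grouping is envy-free at any partition.
The list is \emph{safe} if it has no counterexample, and \emph{additively safe} if it has no counterexample with additive valuations.

Theorem~\ref{thm:groups} says that the list of all groupings with given sizes is safe.
There are other safe lists.
For example, with three groups we may insist that Ann, Ben, and Cara be separated: apply the theorem to these three, and let everybody else choose freely.
The best possible generalization of Theorem~\ref{thm:groups} in this direction would be a criterion that recognizes all safe lists.

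It is tempting to look for such a criterion by testing the list on a few simple profiles.
This works for two groups with additive valuations.
Order the players by the points that halve the cake in their eyes.
Any initial segment of this order can serve as the first group, and if the halving points are unique and distinct, nothing else can.
Thus there are only $n!$ cases to test.
Our theorems show where this approach, and every other, must stop.

Suppose first that there are three groups, each with capacity $c$.
When $n=3c-1$, a grouping within capacity has two groups of size $c$ and one of size $c-1$.
Choose one player from each large group, and form two new groupings by moving one or the other to the small group.
We call the original grouping together with the two new ones a \emph{fork}.

\begin{theorem}
\label{thm:seats}
Let $m=3$ and $c\ge3$, and consider lists in which no group ever has more than $c$ players.
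\begin{enumerate}
\item[(a)] For $n=3c$, such a list is safe if and only if it contains every grouping within capacity.
\item[(b)] For $n=3c-1$, such a list is safe if and only if it contains a member of every fork.
\item[(c)] No algorithm, given $c$ and such a list for $n=3c-2$, decides whether the list is safe.
\end{enumerate}
\end{theorem}

One might blame part (c) on the generality of the preferences.
With three groups that is indeed the cause, but with one more group it is not.

\begin{theorem}
\label{thm:additive}
\leavevmode
\begin{enumerate}
\item[(a)] There is an algorithm that, given $n$ and a list for $m=3$, decides whether the list is additively safe.
\item[(b)] There is no such algorithm for $m=4$, even if every group in every listed grouping has between $n/4-13$ and $n/4+13$ players.
\end{enumerate}
\end{theorem}

Let us acknowledge the ideas on which the proofs build.
Gafni and Koutsoupias~\cite{GK} and Herlihy and Rajsbaum~\cite{HR} obtained undecidability results in distributed computing from the contractibility of loops, and we start from the same problem.
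Lemma~\ref{lem:space} below is in the spirit of Musin's homotopy invariants of covers~\cite{Musin}.
The ``if'' part of Theorem~\ref{thm:seats}(b) is close to the results on secretive players~\cite{Asada,IM,Woodall}; parts (a) and (b) are included to locate the threshold.
Summing fractional demands and rounding them goes back to Gale~\cite{Gale}.
Planar pictures have been encoded in nonmonotone valuations with four pieces~\cite{HoRu}, and in additive valuations with seven or more~\cite{MS}.
The work here lies in encoding an arbitrary complex with only two spare seats, and in drawing an arbitrarily long contraction with four pieces and a number of additive players that does not depend on its length.

We use the contractibility problem in the following form.

\begin{lemma}
\label{lem:loop}
Let $K$ be a finite connected two-dimensional simplicial complex whose vertices are colored $1,2,3$, with adjacent vertices colored differently.
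Let $o_1,o_2,o_3$ be pairwise adjacent vertices of colors $1,2,3$.
No algorithm, given these data, decides whether the loop $O=o_1o_2o_3o_1$ is contractible in $K$.
\end{lemma}

\begin{proof}
By the Novikov--Boone theorem~\cite{Boone,Novikov}, there is a finite group presentation for which no algorithm decides whether a given word $w$ represents the identity.
Add a generator $a$ and the relation $a=w$, and triangulate the presentation complex.
Then $a$ becomes a simple cycle, which is contractible exactly when $w=1$.
Take the barycentric subdivision, and give the barycenter of each $d$-simplex the color $d+1$.
The cycle becomes $v_0v_1\cdots v_{2r}$, with $v_{2r}=v_0$, $r\ge3$, and colors alternating between $1$ and $2$.

Put $o_1=v_0$ and $o_2=v_3$.
Add the edge $o_1o_2$ and a cone over the cycle $v_0v_1v_2v_3v_0$, and add another cone, with apex $o_3$, over the path $v_3\cdots v_{2r}$.
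Give both apexes the color $3$.
The new complex deformation retracts to the old one, and $O$ is homotopic to the original cycle.
\end{proof}

\section{Spare Seats.}

\begin{proof}[Proof of Theorem~\ref{thm:seats}(a)]
The full list is safe by Theorem~\ref{thm:groups}.
If a grouping $\sigma$ within capacity is omitted, let the members of its $j$th group have the uniform measure on the $j$th third of the cake.
In an envy-free grouping, a player with an earlier third never receives a later piece than a player with a later third.
Hence the only envy-free grouping with three groups of size $c$ is $\sigma$.
\end{proof}

For the rest of this section, $n\in\{3c-1,3c-2\}$ and the list respects the capacity $c\ge3$.
In particular, no listed grouping has an empty group.
Group indices and colors are taken modulo $3$.

The groupings are the vertices of the product $\Delta^n$ of $n$ triangles.
A face of this polytope is obtained by allowing each player a nonempty set of groups.
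Thus an edge moves one player.
A two-dimensional face is either a triangle, in which one player visits all three groups, or a square, in which two players visit two groups each; we call the remaining players \emph{fixed}.

Let $X$ be the union of the faces that have no listed vertex, and let $\omega_j$ be the grouping that puts everybody in group $j$.
We write a polygonal path as the sequence of its corners, and use $\simeq$ for homotopy in $X$ with fixed endpoints.
The loop $\Omega=\omega_1\omega_2\omega_3\omega_1$ lies in $X$, since one group is empty along each side.

\begin{lemma}
\label{lem:space}
The list is safe if and only if $\Omega$ is not contractible in $X$.
\end{lemma}

\begin{proof}
If $\Omega$ is contractible, the map $\mathbf{x}\mapsto(\mathbf{x},\dots,\mathbf{x})$ on $\partial\Delta$ extends to a continuous map $F=(F_1,\dots,F_n)\colon\Delta\to X$.
Let player $i$ prefer, at $\mathbf{x}$, the pieces indexed by the largest coordinates of $F_i(\mathbf{x})$.
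These preferences are closed, and they are hungry because $F_i(\mathbf{x})=\mathbf{x}$ on $\partial\Delta$.
A grouping that is envy-free at $\mathbf{x}$ is a vertex of the smallest face containing $F(\mathbf{x})$, so it is unlisted.

Conversely, take a counterexample.
By compactness, there is $\delta>0$ such that for no listed $\sigma$ is there a point within distance $\delta$ of all the sets $C_{i\sigma(i)}$.
Let $F_i(\mathbf{x})\in\Delta$ have $j$th coordinate proportional to
$x_j\max\{0,\delta-\operatorname{dist}(\mathbf{x},C_{ij})\}$.
By hungriness these numbers are not all zero, and by the choice of $\delta$ we get a continuous map $F\colon\Delta\to X$.
If $x_j=0$, then $F(\mathbf{x})$ and $(\mathbf{x},\dots,\mathbf{x})$ both lie in the face where group $j$ is empty.
The straight-line homotopy therefore joins $\Omega$, within $X$, to the contractible loop $F|_{\partial\Delta}$.
\end{proof}

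We need one tool for contracting $\Omega$ and another for showing that this is impossible.
Call a group \emph{full} if it has at least $c$ players.

\begin{lemma}
\label{lem:moves}
Let $\sigma$ and $\tau$ be vertices of $X$.
\begin{enumerate}
\item[(i)] If they are adjacent and group $j$ is full in both, then $\sigma\tau\omega_j\simeq\sigma\omega_j$.
\item[(ii)] If two groups $i$ and $j$ are full in $\sigma$, then $\omega_i\sigma\omega_j\simeq\omega_i\omega_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), every vertex of the smallest face containing $\sigma,\tau,\omega_j$ arises from $\sigma$ or $\tau$ by moving players into group $j$.
So it equals $\sigma$ or $\tau$, or it exceeds the capacity, and this face lies in $X$.
For (ii), move the members of the third group into group $i$ one by one.
All the new groupings exceed the capacity, and by (i) each move preserves the homotopy class.
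In the end, the path lies in the convex face where the third group is empty.
\end{proof}

Every grouping has one or two full groups.
Its \emph{leader} is $j$ if the full groups are just $j$, or $j$ and $j+1$.
When group $j$ is full, $j+1$ is not the leader.
Consequently:
\begin{quote}
$(*)$ If all three leaders occur on a two-dimensional face, then each group has at most $c-1$ fixed players and is full at some vertex.
\end{quote}

Let $K$ be a connected complex containing a loop $O=o_1o_2o_3o_1$.
Using a spanning tree, label each oriented edge $e$ of $K$ by an element $g(e)$ of the fundamental group, with inverse labels for opposite orientations, so that the product along a closed edge path is $1$ exactly when the path is contractible.
The \emph{standard label} of an edge of $X$ going from leader $i$ to leader $j$ is $g(o_io_j)$, or $1$ if $i=j$.
Standard labels have product $1$ around every two-dimensional face with at most two leaders.
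Also, $\Omega$ is homotopic to a loop of three edge paths, each keeping one group empty, and the standard labels along this loop have product $g(o_1o_2)g(o_2o_3)g(o_3o_1)$.
Since the fundamental group of $X$ is determined by its two-skeleton, Lemma~\ref{lem:space} gives the following test.
\begin{quote}
$(**)$ Suppose that $O$ is not contractible. If the oriented edges of $X$ can be labeled so that the product around every two-dimensional face is $1$, with inverse labels for opposite orientations and standard labels on edges that keep a group empty, then the list is safe.
\end{quote}

\begin{proof}[Proof of Theorem~\ref{thm:seats}(b)]
Suppose that the list meets every fork.
A triangle has $3c-2$ fixed players, so by $(*)$ it has at most two leaders.
A square with three leaders has $c-1$ fixed players in each group, and its two moving players together visit all three groups.
Three of its vertices then form a fork, so it is not in $X$.
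Now apply $(**)$ with standard labels, where $K$ consists of the three edges of $O$ alone.

Conversely, suppose that a fork $\sigma,\sigma',\sigma''$ is entirely unlisted, with full groups $\{i,j\}$, $\{j,l\}$, and $\{l,i\}$, respectively.
Making both moves from $\sigma$ gives a grouping $\rho$ with $c+1$ players in group $l$.
By Lemma~\ref{lem:moves}(ii),
$\omega_i\omega_j\omega_l\omega_i\simeq\omega_i\sigma\omega_j\sigma'\omega_l\sigma''\omega_i$.
By Lemma~\ref{lem:moves}(i), this loop is freely homotopic to $\sigma\sigma'\rho\sigma''\sigma$, which bounds a square of $X$.
So the list is not safe.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:seats}(c)]
Given $K$ as in Lemma~\ref{lem:loop}, we construct a list that is safe exactly when $O$ is not contractible.

One player is the \emph{pivot}, and every other player has a \emph{home} group.
For each vertex $v$ of color $l$ there are two players, with homes $l+1$ and $l-1$.
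Add extra players, including a player $q_l$ with home $l$ for each $l$, until every group is home to the same number $c-1\ge2$ of players.
Then $n=3c-2$.
The list consists of all groupings within capacity \emph{except} the following.
\begin{enumerate}
\item[(1)] For each edge or triangle $s$ of $K$ and each color $j$ occurring in $s$, the grouping $[s;j]$. Here the pivot is in group $j$, the two players of each vertex of $s$ exchange homes, and everybody else is at home.
\item[(2)] For each triangle $t$ and each vertex $v\in t$, of color $l$ say, the grouping $\langle t,v\rangle$. It is obtained from $[t;l+1]$ by sending home the player of $v$ who is in group $l+1$.
\item[(3)] For each $l$, the grouping $\kappa_l$ obtained from $[o_{l+1}o_{l-1};l-1]$ by moving $q_l$ to group $l+1$.
\end{enumerate}
Call a grouping \emph{central} if its sizes are $c,c-1,c-1$ in some order, and call an edge central if both its ends are.
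Along a central edge, the players who do not move are split equally, and the leader is the group of the player who moves.
The central vertices of $X$ are those in (1) and (2).
The only vertices of $X$ with sizes $c,c,c-2$ are the $\kappa_l$.
As $q_l$ is at home in (1) and (2), the only central neighbor of $\kappa_l$ in $X$ is $[o_{l+1}o_{l-1};l-1]$.

\medskip
\emph{Suppose that $O$ is not contractible.}
For an edge $e$ of $K$ that misses the color $l$, let $B_e$ be the set of players in group $l$ of $[e;l+1]$.
Its members who are away from home determine $e$.
For each triangle $t\supset e$, group $l$ of $[t;l\pm1]$ is also $B_e$.
If a central edge of $X$ goes from leader $i$ to leader $j$, and its third group is $B_e$ for an edge $e$ with colors $i,j$, label it $g(e)$, with $e$ oriented from color $i$ to color $j$.
Give all other edges their standard labels.
By $(**)$, it suffices to check the two-dimensional faces of $X$.

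A triangle with three leaders, or with a central edge, has its fixed players split equally, so all its vertices are central.
Only the pivot visits three groups in (1) and (2), so she is the moving player.
In (2), the other players are not split equally.
Hence the vertices are $[t;1],[t;2],[t;3]$ for a triangle $t$ of $K$.
The labels are those of the sides of $t$, and their product is $1$.
All other triangles have standard labels and at most two leaders.

Call a square \emph{bad} if some group has $c-2$ fixed players, the other two have $c-1$ each, and the two moving players go from the first group to different groups.
A bad square has a vertex with sizes $c,c,c-2$ that has two central neighbors, so it does not lie in $X$.
By $(*)$, a square with three leaders is bad.
It remains to consider a square of $X$ with a central edge, along which a player moves between groups $i$ and $j$.
Let $l$ be the third group.
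The second moving player is in some group $a$ on this edge, and in a group $a'$ on the opposite edge.
\begin{itemize}
\item If $a'=l$, the square is bad, which is impossible.
\item If $\{a,a'\}=\{i,j\}$, one vertex has leader $a$ and the other three have leader $a'$. The two edges at the first vertex are central and have the same third group, so their labels cancel.
\item If $a=l$, neither end of the opposite edge is central, and one end has sizes $c,c,c-2$. That end is $\kappa_l$, so our central edge contains $[o_{l+1}o_{l-1};l-1]$ and has third group $B_{o_io_j}$. Thus all four labels are standard, and there are only two leaders.
\end{itemize}
The product is $1$ around every face, so the list is safe.

\medskip
\emph{Suppose that $O$ is contractible.}
With a central edge $\sigma\tau$ of $X$ from leader $i$ to leader $j$, associate the path $\omega_i\sigma\tau\omega_j$.
Two such edges, for the same $i$ and $j$, give homotopic paths if they share an end.
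Indeed, by symmetry we may write them as $\sigma\tau$ and $\sigma\tau'$.
Making both moves gives a grouping $\rho$ with $c+1$ players in group $j$.
The square $\sigma\tau\rho\tau'$ lies in $X$, and Lemma~\ref{lem:moves}(i) yields
\[
\sigma\tau\omega_j\simeq\sigma\tau\rho\omega_j\simeq\sigma\tau'\rho\omega_j\simeq\sigma\tau'\omega_j.
\]

Map each vertex of $K$ of color $j$ to $\omega_j$, and each edge $e$ with colors $i,j$ to the path $\omega_i[e;i][e;j]\omega_j$.
If $t=e\cup\{v\}$ is a triangle and $v$ has color $l$, then
\[
[t;l-1],\quad [t;l+1],\quad \langle t,v\rangle,\quad [e;l+1],\quad [e;l-1]
\]
is a walk along central edges with leaders $i$ and $j$.
Hence the image of $e$ is homotopic to $\omega_i[t;i][t;j]\omega_j$.
The image of the boundary of $t$ is therefore freely homotopic to $[t;1][t;2][t;3][t;1]$, which bounds a face of $X$.
So our map extends continuously to all of $K$.

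Finally, let $i=l+1$ and $j=l-1$, and put $\sigma=[o_io_j;i]$ and $\tau=[o_io_j;j]$.
Moving $q_l$ to group $i$ turns $\tau$ into $\kappa_l$, and $\sigma$ into a grouping $\rho$ that exceeds the capacity.
These four groupings form a square of $X$.
Group $i$ is full in $\sigma,\rho,\kappa_l$, and group $j$ is full in $\kappa_l,\tau$, so Lemma~\ref{lem:moves} gives
\[
\omega_i\sigma\tau\omega_j\simeq\omega_i\sigma\rho\kappa_l\tau\omega_j\simeq\omega_i\kappa_l\omega_j\simeq\omega_i\omega_j.
\]
Thus the image of $O$ is homotopic to $\Omega$.
It follows that $\Omega$ is contractible, and the list is not safe.
\end{proof}

\section{Additive Valuations.}

We now describe partitions by their cut points.
Three observations will be useful.
First, by compactness, every additive counterexample has a \emph{margin} $\delta>0$: at every partition, every listed grouping leaves some player with at least $\delta$ less than her best piece.
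Second, we may therefore approximate the distribution functions uniformly and obtain a counterexample whose densities are positive step functions.
Third, for a given $b$, the existence of a counterexample whose densities have at most $b$ steps is a first-order statement about the real numbers, and such statements are decidable by Tarski's theorem~\cite{Tarski}.

\begin{proof}[Proof of Theorem~\ref{thm:additive}(a)]
It suffices to bound, by a computable function of $n$, the number of steps needed in a counterexample.

Consider a player whose distribution function $F$ is strictly increasing and piecewise linear, and takes the values $\frac13,\frac12,\frac23$ at the \emph{quantiles} $q_1,q_2,q_3$.
Define three \emph{curves} by
\[
\alpha=F^{-1}\circ\tfrac{1+F}{2}\ \text{ on }[0,q_1],\qquad
\beta=F^{-1}\circ(1-F),\quad \gamma=F^{-1}\circ(2F)\ \text{ on }[q_1,q_2].
\]
Let the cuts be $x\le y$.
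For $x<q_1$, she prefers piece $3$ when $y\le\alpha(x)$ and piece $2$ when $y\ge\alpha(x)$.
For $q_1\le x\le q_2$, she prefers piece $3$ when $y\le\beta(x)$, piece $1$ when $\beta(x)\le y\le\gamma(x)$, and piece $2$ when $y\ge\gamma(x)$.
For $x>q_2$, she prefers only piece $1$.

The curves $\alpha,\beta,\gamma$ are piecewise linear bijections onto $[q_2,q_3]$, $[q_2,q_3]$, and $[q_3,1]$, with $\beta$ decreasing and the others increasing.
Conversely, any three such bijections come from a valuation.
Take $F$ affine from $\frac12$ to $\frac23$ on $[q_2,q_3]$, and then set $F=2F\circ\alpha-1$ on $[0,q_1]$, $F=1-F\circ\beta$ on $[q_1,q_2]$, and $F=2F\circ\gamma^{-1}$ on $[q_3,1]$.
It therefore suffices to bound the number of linear pieces of the curves.

Take a counterexample with positive step densities.
Let $Q$ consist of $0$, $1$, and all players' quantiles, and add a constant curve of height $q$ for each $q\in Q$.
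The \emph{pattern} at $x$ is the weak ordering, by height, of all curves defined at $x$.
If $x\notin Q$, every nonconstant curve defined at $x$ has height greater than $x$.
Hence the pattern at $x$ and the position of $x$ relative to $Q$ determine which groupings are envy-free for some $y\in[x,1]$.

A \emph{mesh} is a finite subset of $[0,1]$ containing $Q$ such that, between consecutive mesh points, all curves are affine and no two cross.
The patterns at two consecutive mesh points determine the pattern between them.
Among the counterexamples of this kind with the given quantiles, choose one with a smallest mesh.

Suppose that mesh points $x'<x''$ lie strictly between the same two consecutive points of $Q$ and have the same pattern.
Some increasing bijection $h$ of $[0,1]$ takes the height of each curve at $x''$ to its height at $x'$; in particular, $h$ fixes $Q$.
Delete the mesh points in $(x',x'']$, apply $h$ to all heights at the later mesh points, and interpolate affinely.
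Each curve keeps its endpoints, each nonconstant curve stays strictly monotone, and no new pattern appears in any position relative to $Q$.
This gives a counterexample with a smaller mesh, a contradiction.
Since $|Q|\le3n+2$ and there are at most $6n+2$ curves, the size of the mesh is bounded by a computable function of $n$.
\end{proof}

With four groups, we can use the middle cut to balance the two middle pieces and still move the other two cuts freely.
This leaves room to draw a contraction of $O$.

\begin{proof}[Proof of Theorem~\ref{thm:additive}(b)]
Given $K$ as in Lemma~\ref{lem:loop}, we construct a list that has an additive counterexample exactly when $O$ is contractible.
We identify a simplex of $K$ with its set of vertices.
Note that any one or two of $o_1,o_2,o_3$ form a simplex.

\medskip
\emph{The list.}
There are two \emph{signal players} $A_u,B_u$ for each vertex $u$ of $K$, and six more called $A,B,G_1,G_2,H_1,H_2$.
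Let $N$ be their total number, put $k=N+100$, and add other players so that $n=4k$.
For a set $W$ of signal players, let $\Lambda(W)$ consist of
\begin{itemize}
\item the vertex $o_j$, for each $j\in\{1,2\}$ with $H_j\in W$; and
\item each vertex $u$ such that $W$ contains $\{G_1,G_2,A,A_u\}$ or $\{G_1,G_2,B,B_u\}$.
\end{itemize}
Enlarging $W$ can only enlarge $\Lambda(W)$.

For a grouping $\sigma$, let $k+D_j$ be the size of group $j$, and put
\[
(d_1,d_2,d_3)=(D_1,\,D_2+D_3,\,D_4),\qquad E(\sigma)=\{o_j: d_j>0\}.
\]
Since $d_1+d_2+d_3=0$, the set $E(\sigma)$ has at most two elements and depends only on $D_1$ and $D_4$.
Let $W(\sigma)$ be the set of signal players in group $2$.
Call $\sigma$ \emph{nearly equal} if $|D_j|\le13$ for all $j$, and \emph{coherent} if
\begin{enumerate}
\item[(C1)] every signal player is in group $2$ or $3$, and $|W(\sigma)|\le9$; and
\item[(C2)] $\Lambda(W(\sigma))$ is nonempty, and $\Lambda(W(\sigma))\cup E(\sigma)$ is a simplex of $K$.
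\end{enumerate}
The list consists of the nearly equal groupings that are \emph{not} coherent.

\medskip
\emph{From a counterexample to a contraction.}
Take an additive counterexample with margin $\delta<1/4$.
At a partition with cuts $x\le y\le z$, let $v_{ij}$ be player $i$'s value for piece $j$.
Define weights
\[
w_{ij}=\max\{0,v_{ij}-\mu_i\}/\delta,
\]
where $\mu_i$ is the unique number for which $\sum_jw_{ij}=1$.
A piece of positive weight is less than $\delta$ short of the player's best.
Hence empty pieces have weight zero, and every \emph{supported} grouping, meaning one with $w_{i\sigma(i)}>0$ for all $i$, is unlisted.
Put $\bar D_j=\sum_iw_{ij}-k$ and $(\bar d_1,\bar d_2,\bar d_3)=(\bar D_1,\bar D_2+\bar D_3,\bar D_4)$.

If none of player $i$'s values changes by more than $a$, neither does $\mu_i$.
So the weights are continuous.
Moving $y$ to the right raises $v_{i2}$ and lowers $v_{i3}$ by the same amount, so it does not decrease $w_{i2}$ or increase $w_{i3}$.
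Write $y=x+\rho(z-x)$.
Then $\bar D_2-\bar D_3+2\rho-1$ is strictly increasing in $\rho$, negative at $\rho=0$, and positive at $\rho=1$.
Its unique zero depends continuously on $(x,z)$.
We have thus attached to each point of the triangle $T=\{(x,z):0\le x\le z\le1\}$, continuously, a partition with $|\bar D_2-\bar D_3|\le1$.

At a point of $T$, let $\bar W$ be the set of signal players with $w_{i2}>0$, and define
\[
\Gamma=\begin{cases}
\{o_j:\bar d_j>1\}\cup\Lambda(\bar W)&\text{if $\bar d_j<2$ for all $j$,}\\
\{o_j:\bar d_j>1\}&\text{otherwise.}
\end{cases}
\]
We claim that $\Gamma$ is a nonempty simplex.
This is clear in the second case.
In the first case, $\bar D_1,\bar D_4\in(-4,2)$ and $\bar D_2,\bar D_3\in(-\frac52,\frac32)$.
By the integrality of network flows, there is a supported grouping $\sigma$ in which each of $D_1,D_2,D_3,D_4$, and $D_2+D_3$ is its fractional counterpart rounded up or down.
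It is nearly equal and unlisted, so it is coherent, and $E(\sigma)\supseteq\{o_j:\bar d_j>1\}$.

Now move the members of $\bar W$ who are in group $3$ to group $2$, one at a time.
The grouping remains supported, and $E$ does not change.
Since initially $|D_2|,|D_3|\le3$, the grouping remains nearly equal, and hence coherent, for the first ten moves.
A tenth move would violate (C1), so the process ends at a coherent grouping with $W=\bar W$.
The claim follows from (C2).

For each vertex $u$ of $K$, the set of points at which $u\in\Gamma$ is open in $T$.
By the claim, a partition of unity subordinate to these sets defines a continuous map $T\to K$.
On the sides $x=0$, $x=z$, and $z=1$ of $T$, we have $\bar d_j\le-k$ for $j=1,2,3$, respectively.
So the second case applies there, and the $j$th side is mapped into the edge of $O$ opposite $o_j$.
The boundary of $T$ is therefore mapped to a loop homotopic to $O$, and $O$ is contractible.

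\medskip
\emph{From a contraction to a drawing.}
Suppose now that $O$ is contractible.
Then there is a homotopy, with fixed endpoints, from the path $o_2o_3o_1$ to the edge $o_2o_1$.
Sample it on a grid so fine that barycentric coordinates vary by less than $1/3$ in each cell, and replace each sample by a vertex with largest coordinate.
Repeating the first and last rows forever, we obtain positive integers $M,R$ and vertices $\ell(r,j)$, for $r\in\mathbb{Z}$ and $0\le j\le M$, such that:
\begin{itemize}
\item the entries in each $2\times2$ block of adjacent positions form a simplex;
\item $\ell(r,0)=o_2$ and $\ell(r,M)=o_1$ for all $r$;
\item the rows $r\ge R$ contain only $o_2$ and $o_1$, and the rows $r\le-R$ all equal one row $o_2\cdots o_2\,o_3\cdots o_3\,o_1\cdots o_1$ in which $o_3$ occurs.
\end{itemize}

We lay these rows along a staircase in the $(s,t)$-plane.
On the strip $S_r=\{(s,t):|s+t-r|\le\frac12\}$, put
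\[
\theta(s,t)=\begin{cases}s-r/2&\text{if $r$ is even,}\\ r/2-t&\text{if $r$ is odd.}\end{cases}
\]
Equivalently, $2\theta=s-t+\chi(s+t)$, where $\chi$ is the continuous zigzag function with $\chi(a)=(-1)^r(a-r)$ for $|a-r|\le\frac12$.
In particular, $\theta$ is well defined and $|2\theta-(s-t)|\le\frac12$.
Divide $[-\frac14,\frac14]$ into equal closed intervals $I_0,\dots,I_M$, from left to right.
Declare the signal players \emph{active} at $(s,t)$ as follows:
\begin{itemize}
\item $H_1$ if $\theta\ge\frac14$, $H_2$ if $\theta\le-\frac14$, $G_1$ if $\theta\le\frac14$, and $G_2$ if $\theta\ge-\frac14$;
\item $A$ on the even strips, and $B$ on the odd strips;
\item $A_u$ if $s-r/2\in I_j$ for some even $r$ and some $j$ with $\ell(r,j)=u$;
\item $B_u$ if $r/2-t\in I_j$ for some odd $r$ and some $j$ with $\ell(r,j)=u$.
\end{itemize}
At most $3+2+2+2=9$ players are active at any point.
Each player $p$ is active exactly where a function of the form
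\[
\varphi_p(s,t)=\alpha_p(s)+\beta_p(t)+\gamma_p(s+t)
\]
is nonnegative, with $\alpha_p,\beta_p,\gamma_p$ continuous and piecewise linear.
For the first four players, this follows from the formula for $2\theta$.
For the others, use minus the distance from $s+t$, $s$, or $t$ to the relevant union of intervals, or $-1$ if that union is empty.

Let $\Lambda(s,t)$ be the value of $\Lambda$ on the set of active players.
It equals $\{o_1\}$ if $\theta>\frac14$, and $\{o_2\}$ if $\theta<-\frac14$.
Otherwise it equals $\{\ell(r,j):(s,t)\in S_r,\ \theta\in I_j\}$.
In all cases it is a nonempty simplex.

Let $\varepsilon=1/(2R+4)$, and suppose that integers $D_1,D_4$ satisfy
\begin{equation}
\label{eq:ruler}
\bigl|D_1-(\tfrac14+\varepsilon s)\bigr|\le\tfrac12,\qquad
\bigl|D_4-(\tfrac14-\varepsilon t)\bigr|\le\tfrac12.
\end{equation}
We claim that $\Lambda(s,t)\cup E$ is a simplex, where $E$ is the set determined by $D_1,D_4$.
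This is clear if $E$ is empty.
If $o_2\in E$, then $D_1+D_4\le-1$, so $s-t\le-(R+2)$ and $\Lambda(s,t)=\{o_2\}\subseteq E$.
Next, $o_1\in E$ implies $s\ge(R+2)/2$, and $o_3\in E$ implies $t\le-(R+2)/2$.
If both hold, then $s-t\ge R+2$ and $\Lambda(s,t)=\{o_1\}\subseteq E$.

There remain the cases $E=\{o_1\}$ and $E=\{o_3\}$, which are immediate if $|\theta|>\frac14$.
Otherwise $|s-t|\le1$.
If $E=\{o_1\}$, then $s+t\ge R+1$, so $\Lambda(s,t)\subseteq\{o_1,o_2\}$.
If $E=\{o_3\}$, then $s+t\le-R-1$, so $\Lambda(s,t)$ lies in $\{o_2,o_3\}$ or in $\{o_3,o_1\}$.
This proves the claim.

\medskip
\emph{From the drawing to a counterexample.}
Let $\lambda=1/(20k)$.
For cuts $x\in[0.1,0.2]$ and $z\in[0.8,0.9]$, define $s$ and $t$ by
\[
\frac{x-0.15}{\lambda}=\frac14+\varepsilon s,\qquad
\frac{0.85-z}{\lambda}=\frac14-\varepsilon t.
\]
Then $(s,t)$ ranges over a compact square, and $s+t=(x+z-1)/(\lambda\varepsilon)$.

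Only finitely many pairs $(D_1,D_4)$ satisfy \eqref{eq:ruler} somewhere in this square, and there are finitely many sets $W$ of signal players.
By compactness, we can therefore choose $\nu>0$ with the following property: if some point of the square satisfies \eqref{eq:ruler} and has $\varphi_p\ge-\nu$ for all $p\in W$, then some point satisfies \eqref{eq:ruler}, with the same $D_1,D_4$, and has $\varphi_p\ge0$ for all $p\in W$.
Together with the properties of the drawing, this gives:
\begin{quote}
$(\dagger)$ If $\varphi_p\ge-\nu$ for all $p\in W$ at a point of the square, then $|W|\le9$. If \eqref{eq:ruler} also holds there, then $\Lambda(W)\cup E$ is contained in a simplex.
\end{quote}

For each signal player $p$, choose a continuous piecewise linear function $h_p$ on $[0,1]$ with $h_p(0)=h_p(1)=0$ and
\begin{align*}
h_p(x)&=-\alpha_p(s)&&\text{for }x\in[0.1,0.2],\\
2h_p(y)&=\gamma_p\bigl((2y-1)/(\lambda\varepsilon)\bigr)+\nu&&\text{for }y\in[0.45,0.55],\\
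h_p(z)&=-\beta_p(t)&&\text{for }z\in[0.8,0.9].
\end{align*}
Let her value $[0,a]$ at $a+\eta h_p(a)$, where $\eta>0$ is small enough that this function is increasing and $|\eta h_p|\le0.01$.
When $y=(x+z)/2$, her value for piece $2$ minus her value for piece $3$ is
\begin{equation}
\label{eq:signal}
\eta\bigl(2h_p(y)-h_p(x)-h_p(z)\bigr)=\eta\bigl(\varphi_p(s,t)+\nu\bigr).
\end{equation}
The other $4k-N$ players have uniform measures on intervals:
\begin{itemize}
\item $72$ \emph{referees}, on $[0,1]$;
\item $2k-36$ \emph{left markers}, the $i$th on $[0.1+(i-1)\lambda,\,0.1+i\lambda]\subseteq[0.1,0.2]$;
\item $2k-36-N$ \emph{right markers}, the $i$th on $[0.9-i\lambda,\,0.9-(i-1)\lambda]\subseteq[0.8,0.9]$.
\end{itemize}

Let $\sigma$ be a nearly equal grouping that is envy-free at some cuts $x\le y\le z$.
We must show that $\sigma$ is coherent.
Group $1$ has at least $k-13>N+72$ members, so it contains a marker, and $x>0.1$.
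It has at most $k+13$ members, so it misses a left marker, and $x<0.2$.
Likewise, $0.8<z<0.9$.
Pieces $1$ and $4$ are shorter than $0.2$, while one of the middle pieces is longer than $0.3$.
Hence all referees and signal players are in groups $2$ and $3$.

If $y>(x+z)/2$, groups $1$ and $2$ contain all left markers and all referees, which makes at least $2k+36$ players.
If $y<(x+z)/2$, they contain no referee and no right marker.
Moreover, a signal player in group $2$ would still weakly prefer piece $2$ to piece $3$ if $y$ were increased to $(x+z)/2$.
By \eqref{eq:signal} and $(\dagger)$, there are at most nine such players, so groups $1$ and $2$ have at most $2k-27$ members together.
Both cases contradict near equality.
Therefore $y=(x+z)/2$.

Group $1$ consists of $k+D_1$ left markers, and the remaining left markers are in group $2$.
The intervals of the former have midpoints at most $x$, and those of the latter have midpoints at least $x$.
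Thus $|x-0.15-D_1\lambda|\le\lambda/2$.
The same reasoning applies to group $4$, so \eqref{eq:ruler} holds.

By \eqref{eq:signal}, $W(\sigma)$ contains every active player, so $\Lambda(W(\sigma))$ is nonempty.
Also by \eqref{eq:signal}, every $p\in W(\sigma)$ has $\varphi_p\ge-\nu$.
Now $(\dagger)$ gives the rest of (C1) and (C2).
Hence $\sigma$ is coherent, and our valuations form a counterexample.
\end{proof}

\section{Concluding Remarks.}

Theorem~\ref{thm:additive}(b) implies that a false strengthening of Theorem~\ref{thm:groups} may have only enormous counterexamples.
Let $f$ be any computable function.
Then, for some $n$, there is a list of nearly equal groupings into four groups that admits an envy-free division whenever the densities have at most $f(n)$ steps, and yet is not additively safe.
Otherwise, Tarski's procedure with $b=f(n)$ would decide the question.

Similarly, a true strengthening may have no proof.
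If a list is not additively safe, a finite computation proves it.
If every additively safe list of nearly equal groupings into four groups could be proved so in ZFC, and ZFC is consistent, then searching for both kinds of proof would again decide the question.
So if ZFC is consistent, some such list always admits an envy-free division for additive valuations, although ZFC cannot prove this.

The number of spare seats in Theorem~\ref{thm:seats}(c) and the number of groups in Theorem~\ref{thm:additive}(b) are the smallest possible.
We have not tried to optimize the constant $13$; the argument for Theorem~\ref{thm:seats}(a) shows that it cannot be replaced by $0$.
Our lists are also far more intricate than any skipper would write.
We leave open whether safety is decidable for lists defined only by a capacity and by constraints on pairs of players.

\end{document}
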